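# The Value of Radius Adaptation in Short-Step BroxGD: Lower Bounds for Predetermined Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Broximal Gradient Descent (BroxGD) minimizes a smooth convex function over a closed convex set $\mathcal X$ by solving linear problems over $\mathcal X\cap\mathbb B(x_k,t_k)$ exactly. Kolzenburg and Richtárik (2026) combined this oracle with a short step and the rule
$$t_{k+1}=\max\{\|x_{k+1}-x_k\|,\ t_k/2\},$$
and obtained linear convergence without knowing the condition number $\kappa$. We determine how much is gained by adapting the radius.

Say that a method attains rate $r$ if its worst-case error after $k$ calls is at most $e^{-rk+o(k)}$. For smooth strongly convex objectives and $\kappa\ge2$, we show that their rule attains rate $2/(\kappa+9)$, and that no radius rule for the same update exceeds $2/(\kappa-1)$. Radii fixed in advance can also give linear convergence. However, at its worst $\kappa\in[2,\bar\kappa]$, the best such sequence is slower by the factor $(e+o(1))\log\bar\kappa$. The lower bound uses fixed quadratics on a half-space of $\mathbb R^3$.

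A logarithmic loss persists for every deterministic method with feasible ball centers and outputs, even one that knows the objective and adapts everything except its radii. For guarantees uniform over all dimensions, all oracle answers and all problems with bounded initial error, predetermined radii attain a nonincreasing rate $\rho(\kappa)$ up to a constant factor if and only if $\int_1^\infty\rho(\kappa)\kappa^{-1/2}\,d\kappa<\infty$. Adaptive radii attain $1/(19\sqrt\kappa)$, for which this integral diverges.

## 1 Introduction

This paper concerns constrained problems
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
with a smooth convex objective and a closed convex set $\mathcal X\subseteq\mathbb R^N$. The set is accessed through a local linear minimization oracle. Given a center $c\in\mathcal X$, a direction $g$ and a radius $t>0$, the oracle returns a point
$$z\in\operatorname*{arg\,min}_{y\in\mathcal X\cap\mathbb B(c,t)}\langle g,y\rangle,\tag{2}$$
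where $\mathbb B(c,t)$ is the closed Euclidean ball. This subproblem goes back to Ferris and Zavriev (1996) and is the basis of BroxGD (Richtárik et al., 2026).

Kolzenburg and Richtárik (2026) take a short step toward $z$ and compute the next radius from the length of that step. Under quadratic growth with condition number $\kappa$, their method reaches error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ calls without being told $\kappa$. In their Section 4, they ask whether a guarantee of linear convergence needs an adaptive radius, and show that a constant radius fails for their update.

A nonadaptive radius need not be constant, however. It can follow any sequence written down before the run. This leads to our question:

> How fast can a local linear minimization method converge if one sequence of radii must serve all condition numbers and all accuracies?

### 1.1 Contributions

We answer the question with a sharp leading constant for the short-step update on strongly convex problems, and up to constants for general deterministic methods. Rates are defined precisely in Section 2.2.

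1. **The adaptive rule has the best leading constant for its update.** For strongly convex objectives with a globally Lipschitz gradient, it attains rate $2/(\kappa+9)$. On this class, the leading term of the call bound drops from $4\kappa\log(1/\varepsilon)$ to $\frac\kappa2\log(1/\varepsilon)$. For $\kappa\ge2$, no radius rule exceeds $2/(\kappa-1)$ (Theorem 3.1).

2. **Predetermined radii lose a factor $e\log\bar\kappa$.** For the same update and class, we give a necessary and a sufficient condition for one sequence to attain several rates at once. The conditions differ by replacing $\kappa-1$ with $\kappa+2$ (Theorem 3.3). They show that the smallest worst-case slowdown over $[2,\bar\kappa]$ is $(e+o(1))\log\bar\kappa$ (Corollary 3.4).

3. **Linear convergence itself needs no adaptation.** With one explicit sequence of radii, the short-step update converges linearly on every smooth convex problem with quadratic growth (Proposition 3.6).

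4. **Calls at one scale cannot replace calls at another.** Consider any deterministic method with feasible centers and outputs, in unrestricted dimension. To guarantee a given accuracy, it must be prepared to spend order $\sqrt\kappa\log(R/\tau)$ calls in each sufficiently wide interval $(\tau,R)$ of radii between the initial and target scales (Theorem 4.1). This characterizes, up to constants, the rates attainable with predetermined radii. It also separates them from the rates attainable with adaptive radii (Theorem 4.2).

### 1.2 Related work and oracle models

Table 1 places these results next to those of Kolzenburg and Richtárik (2026), abbreviated KR.

**Table 1.** Rates per exact local oracle call. QG means quadratic growth and SC means strong convexity.

| Update | Radii | Class | Result | Source |
|---|---|---|---|---|
| Short step | KR rule | QG | $r\ge1/(6\kappa)$ | KR, Corollary A.1 |
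| Short step | Constant | SC | No uniform geometric bound | KR, Proposition 4.4 |
| Short step | KR rule | SC | $r=(2+o(1))/\kappa$ | Theorem 3.1 |
| Short step | Predetermined | SC | $\int_2^\infty r\,d\kappa\le2$ | Corollary 3.5 |
| Any, as in Section 2.2 | Predetermined | SC | $\int_4^\infty r\kappa^{-1/2}\,d\kappa\le28$ | Theorem 4.2(a) |
| Accelerated | Adaptive | QG | $r\ge1/(19\sqrt\kappa)$ | Theorem 4.2(c) |

**Geometric radii.** Garber and Hazan (2016) and Richtárik et al. (2026, Theorem 3.3) obtain linear convergence from geometric radii tuned to a known $\kappa$. Lemma 3.8(a) is their argument. Qian and Richtárik (2026) treat full steps for composite problems, and remove the need to know $\kappa$ by restarts or by a halving rule based on objective values. These results are upper bounds. Our main results are lower bounds over all radius sequences.

**Schedules for unknown parameters.** Sharing time among parameter guesses is a standard device (Luby et al., 1993; Roulet and d'Aspremont, 2017; Adcock et al., 2023), and our schedules use it. The constant $e$ arises for the same reason as in randomized online bidding (Chrobak et al., 2008). Arjevani and Shamir (2016) prove lower bounds for gradient methods whose coefficients are all scheduled in advance, including when the strong-convexity constant is unknown. In Section 4 only the radii are scheduled, so line searches and adaptive restarts are allowed.

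**Lower bounds.** Theorem 4.1 uses a resisting oracle (Nemirovski and Yudin, 1983) and the tridiagonal quadratic of Nesterov (2004), split into two alternating parts as in Arjevani and Shamir (2015). Orthogonal vertices are the usual obstruction for global linear oracles (Jaggi, 2013; Lan, 2013), and Grimmer and Liu (2026) construct adversarial feasible sets for that oracle. The new ingredient here is a feasible set on which very large and very small balls both reveal nothing about the chain.

**Sharp and accelerated rates.** The exponent $2/\kappa$ agrees to leading order with the exact rate of projected gradient descent with stepsize $1/L$ (Taylor et al., 2018). As in that analysis, we use the gradient at the new point. Algorithm 1 combines the averaging of Auslender and Teboulle (2006), the two kinds of progress emphasized by Allen-Zhu and Orecchia (2017), and the distance inequality of Richtárik et al. (2026, Theorem 3.1) in the form given by Qian and Richtárik (2026, Theorem 3.1). Revising a condition-number guess after a failed test follows Nesterov (2013).

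## 2 Methods and assumptions

We fix the problem classes, define the rate of a method, and recall the short-step update. Logarithms are natural unless a base is shown.

### 2.1 Problem and oracle

A problem is a triple $(f,\mathcal X,x_0)$ in any finite dimension, with $\mathcal X$ closed and convex and $x_0\in\mathcal X$. Let $f_\star$ be the optimal value, $\mathcal X_\star$ the solution set, and $\Delta(x)=f(x)-f_\star$. By rescaling, we take both the smoothness constant and a bound on the initial error to be one.

For $\kappa\ge1$, the class $\mathcal Q(\kappa)$ contains the problems for which $f$ is differentiable near $\mathcal X$ and convex on $\mathcal X$, the set $\mathcal X_\star$ is nonempty, $\Delta(x_0)\le1$, and
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2,\qquad \Delta(x)\ge\frac{\operatorname{dist}(x,\mathcal X_\star)^2}{2\kappa}\tag{3}$$
for all $x,y\in\mathcal X$.

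In the subclass $\mathcal S(\kappa)$, the objective is defined on the whole space, has a $1$-Lipschitz gradient, and is $(1/\kappa)$-strongly convex. Both classes grow with $\kappa$. The oracle may return any exact minimizer in (2).

### 2.2 Methods and rates

A *method* is a deterministic procedure that receives $x_0$ and $f$ and calls (2) repeatedly. Each triple $(c_k,g_k,t_k)$ may depend on all previous answers. After $K$ calls, the method reports a point $\hat x_K$. Centers and reported points must be feasible on every problem and for all valid answers.

The lower bounds allow full knowledge of $f$. The methods we construct use only values and gradients at feasible points. A method has *predetermined radii* if the sequence $(t_k)$ is the same in every run.

For $\mathcal C\in\{\mathcal Q,\mathcal S\}$, let $E_K^{\mathcal C}(\kappa)$ be the supremum of $\Delta(\hat x_K)$ over $\mathcal C(\kappa)$ and over valid answers. The *rate* of the method is
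$$r_{\mathcal C}(\kappa)=\max\left\{0,\ \liminf_{K\to\infty}\frac1K\log\frac1{E_K^{\mathcal C}(\kappa)}\right\}.\tag{4}$$
It is nonincreasing in $\kappa$, and $r_{\mathcal Q}\le r_{\mathcal S}$. Prefactors depending on $\kappa$ do not affect it.

### 2.3 The short-step update

At an iterate $x$, call the oracle with center $x$, direction $g=\nabla f(x)$ and radius $t$. Put $d=z-x$ and $G=-\langle g,d\rangle\ge0$. The update and its length are
$$x^+=x+\eta d,\qquad\eta=\min\{1,G/\|d\|^2\},\qquad\ell=\eta\|d\|.\tag{5}$$
If $G=0$, then $x$ is optimal and we set $\eta=0$. The method reports its current iterate. The adaptive rule of Kolzenburg and Richtárik is
$$t^+=\max\{\ell,t/2\}.\tag{6}$$

Write $\Delta=\Delta(x)$, $\Delta^+=\Delta(x^+)$ and $\Delta_k=\Delta(x_k)$. The coefficient $\eta$ minimizes the upper model in (3) on the segment and satisfies $\eta\|d\|^2\le G$. Hence, for every radius,
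$$\Delta^+\le\Delta-G+\tfrac12t^2,\qquad\Delta^+\le\Delta-\tfrac12\eta G.\tag{7}$$
Comparing $z$ with the point a fraction $\theta$ of the way to a nearest solution, and using convexity, gives
$$G\ge\theta\Delta\qquad\text{whenever }0\le\theta\le1\text{ and }\theta\sqrt{2\kappa\Delta}\le t.\tag{8}$$

## 3 Radius rules for the short-step update

In this section the update (5) is fixed and only the radii vary. We give the results first and then the lemmas behind them. Proofs not given here are in Appendix A.

**Theorem 3.1 (Rate of the adaptive rule).** *Run (5)–(6) on a problem in $\mathcal S(\kappa)$, with an initial radius such that $\Delta_0\le B:=(\kappa+4)t_0^2/2$. Then*
$$\Delta_k\le B\exp\left(-\frac{2k}{\kappa+9}\right)\qquad(k\ge0).$$
*For $\kappa\ge2$, every radius rule for (5), adaptive or not, has $r_{\mathcal S}(\kappa)\le2/(\kappa-1)$.*

Both $t_0=1$ and $t_0=\|\nabla f(x_0)\|$ meet the hypothesis. We write $r_{\rm ad}$ for the rate $r_{\mathcal S}$ of rule (6) with $t_0=1$.

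The lower bounds in this section use the following problems.

**Example 3.2 (Quadratics on a half-space).** For $\kappa\ge2$, let
$$\mathcal X=\{(a,b,c)\in\mathbb R^3:b\ge0\},\qquad f(a,b,c)=\frac{a^2+b^2}{2\kappa}+\frac{c^2}2,\qquad x_0=(1,1,0).$$
This problem lies in $\mathcal S(\kappa)$. Along a run, the oracle answer is unique unless $a=0$ and $t>b$. In that case, let it be $(-\sqrt{t^2-b^2},0,0)$. Given a radius sequence, put
$$\hat r(\kappa)=\liminf_{k\to\infty}\frac1k\log\frac1{\Delta_k}$$
for this single problem. Then $r_{\mathcal S}(\kappa)\le\hat r(\kappa)$.

**Theorem 3.3 (Simultaneous rates of one sequence).** *Consider (5) with predetermined radii.*

*(a) For every radius sequence, every finite set $\mathcal K\subset[2,\infty)$ has a partition into groups $\mathcal G$ such that*
$$\sum_{\mathcal G}\Big(\max_{\kappa\in\mathcal G}\kappa-1\Big)\max_{\kappa\in\mathcal G}\hat r(\kappa)\le2.\tag{9}$$

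*(b) Take finitely or countably many pairs $\kappa_j\ge1$, $\rho_j\ge0$. If*
$$\sum_j(\kappa_j+2)\rho_j\le2,$$
*then one sequence has $r_{\mathcal S}(\kappa_j)\ge\rho_j$ for all $j$. If $\sum_j\kappa_j\rho_j\le1/4$, then one sequence has $r_{\mathcal Q}(\kappa_j)\ge\rho_j$ for all $j$.*

The sequences in (b) interleave geometric sequences, one for each pair. Part (a) says that an arbitrary sequence obeys almost the same budget, with one pair for each group. The problems in (a) do not depend on the sequence, so (a) also holds for every realization of random radii drawn before the run.

**Corollary 3.4 (Value of adaptation).** *For the update (5), let*
$$\Phi(\bar\kappa)=\inf_{(t_k)}\ \sup_{2\le\kappa\le\bar\kappa}\frac{r_{\rm ad}(\kappa)}{r_{\mathcal S}(\kappa)},$$
*where the infimum is over predetermined sequences. As $\bar\kappa\to\infty$,*
$$e\log\bar\kappa-O(\log\log\bar\kappa)\le\Phi(\bar\kappa)\le e\log\bar\kappa+8.$$

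**Proof.** For the upper bound, set $\phi=e\log\bar\kappa+8$. Take $\kappa_j=1+e^j$ and $\rho_j=2e^{1-j}/\phi$ for $1\le j\le\lceil\log\bar\kappa\rceil$. Then
$$\sum_j(\kappa_j+2)\rho_j\le\frac2\phi\left(e\lceil\log\bar\kappa\rceil+\frac{3e}{e-1}\right)\le2.$$
Use the sequence from Theorem 3.3(b). If $e^{j-1}\le\kappa-1\le e^j$, then
$$r_{\mathcal S}(\kappa)\ge\rho_j\ge\frac2{\phi(\kappa-1)}\ge\frac{r_{\rm ad}(\kappa)}\phi.$$

For the lower bound, suppose a sequence has ratio at most $\phi$ on $[2,\bar\kappa]$. Theorem 3.1 gives $\hat r(\kappa)\ge2/(\phi(\kappa+9))$ there. Fix $A\in[2,\bar\kappa]$ and $\zeta>1$, and let $\mathcal K$ consist of the numbers $A,A\zeta,A\zeta^2,\dots$ up to $\bar\kappa$. A group with $n$ elements contributes to (9) at least
$$\frac2\phi\cdot\frac{\max\mathcal G-1}{\min\mathcal G+9}\ \ge\ \frac2\phi\cdot\frac{A-1}{A+9}\,\zeta^{n-1}\ \ge\ \frac2\phi\cdot\frac{A-1}{A+9}\cdot\frac{e\,n\log\zeta}{\zeta}.$$
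The last step uses $y\ge e\log y$ with $y=\zeta^n$. Sum over the groups, use $|\mathcal K|\log\zeta\ge\log(\bar\kappa/A)$, and let $\zeta\downarrow1$. This gives
$$\phi\ge\frac{A-1}{A+9}\,e\log\frac{\bar\kappa}A.$$
Now take $A=\log\bar\kappa$. ∎

When no upper bound on $\kappa$ is available, the criterion is integrability.

**Corollary 3.5 (All condition numbers).** *For (5), every predetermined sequence satisfies $\int_2^\infty r_{\mathcal S}(\kappa)\,d\kappa\le2$. Conversely, let $\rho\ge0$ be nonincreasing on $[1,\infty)$ with $\rho(1)+\int_1^\infty\rho\le1/16$. Then some predetermined sequence has $r_{\mathcal Q}\ge\rho$.*

**Proof.** The terms of (9) are the areas of the rectangles $[1,\max\mathcal G]\times[0,\max_{\mathcal G}\hat r]$. These cover $\bigcup_{\kappa\in\mathcal K}[1,\kappa]\times[0,r_{\mathcal S}(\kappa)]$. Hence every lower Riemann sum of the nonincreasing function $r_{\mathcal S}$ on $[2,\infty)$ is at most $2$.

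For the converse, take $\kappa_j=2^j$ and $\rho_j=\rho(2^{j-1})$ for $j\ge1$. Then $\sum_j\kappa_j\rho_j\le2\rho(1)+4\int_1^\infty\rho\le1/4$, and Theorem 3.3(b) applies. ∎

Thus predetermined radii attain the order $1/(\kappa\log^{1+\delta}(2\kappa))$ for every $\delta>0$, but not for $\delta=0$. The next result also removes the bound on the initial error.

**Proposition 3.6 (One explicit sequence).** *For $l=1,2,\dots$ and, within each $l$, for $j=1,\dots,l$, put $n=\lfloor2^l/j^2\rfloor$ and use the radii*
$$2^{-(j+1)/2}\,(1-2^{-j-2})^{i/2},\qquad i=-n,\dots,n-1.$$
*On every problem that meets the conditions of $\mathcal Q(\kappa)$ except possibly $\Delta_0\le1$, the update (5) satisfies*
$$\liminf_{k\to\infty}\frac1k\log\frac1{\Delta_k}\ge\frac1{112\,\kappa\log_2^2(2\kappa)}.$$

The logarithmic loss concerns sequences that must serve every accuracy. For one known target $\varepsilon\le1/2$, it suffices to run the geometric sequences for the guesses $1,2,4,\dots$ in turn, each down to $\varepsilon$. On $\mathcal Q(\kappa)$ this takes $O(\kappa\log(1/\varepsilon))$ calls.

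### 3.1 Decrease in one step

The upper model in (3) accounts for only half of the decrease needed for rate $2/\kappa$. The first lemma recovers the other half, for full and short steps alike.

**Lemma 3.7 (Sharp decrease).** *On a problem in $\mathcal S(\kappa)$, suppose $G<\Delta$ and put $\sigma=\sqrt{2(\Delta-G)/\kappa}$. Then*
$$\ell\ge\min\{t,\sigma\},\qquad\Delta-\Delta^+\ge\sigma\min\{t,\sigma\}.$$

**Lemma 3.8 (A scheduled step).** *Suppose $\Delta\le\epsilon$, where $\epsilon>0$.*

*(a) For convex $f$ satisfying (3), the radius $t=\sqrt{\epsilon/(2\kappa)}$ gives $\Delta^+\le(1-\frac1{4\kappa})\epsilon$.*

*(b) On $\mathcal S(\kappa)$, the radius $t=\sqrt{2\epsilon/(\kappa+3)}$ gives $\Delta^+\le\frac{\kappa+1}{\kappa+3}\epsilon$.*

By (7), intervening steps with other radii cannot destroy these bounds. This is why schedules can be interleaved.

### 3.2 Progress requires a matching radius

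**Lemma 3.9 (Progress on the half-space).** *In Example 3.2, for arbitrary radii, the iterates have the form $(a_k,b_k,0)$ with $|a_k|\le b_k$ and $b_k>0$. The levels $U_k=-\log b_k$ and $h_k=-\log t_k$ satisfy*
$$0\le U_{k+1}-U_k\le\min\left\{\frac1{\kappa-1},\ 2e^{-|U_k-h_k|}\right\}.\tag{10}$$

A problem therefore needs about $\kappa$ radii near its current level to advance one level. Two problems can share those radii only if they pass the level at the same time. The proof of (9) groups the problems that do so, and then compares the resulting demand with the number of available calls.

## 4 The role of the radius in arbitrary methods

A general method can use momentum, change the directions, and place its balls far from its best point. Example 3.2 says nothing about such methods. This section shows that predetermined radii still cost them a logarithmic factor. The proofs are in Appendix B.

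### 4.1 A lower bound at each scale

The first theorem allows adaptive radii.

**Theorem 4.1 (Calls in an interval of radii).** *Let $\kappa\ge4$, $K\ge1$ and $0<\tau<R\le1$. For every method in the sense of Section 2.2, there are a problem in $\mathcal S(\kappa)$, with quadratic $f$ and compact $\mathcal X$, and valid oracle answers with the following property. Either $\Delta(\hat x_K)>\tau^2$, or more than*
$$\frac{\sqrt\kappa}7\left(\log\frac R\tau-3\log(5\kappa K)\right)\tag{11}$$
*of the first $K$ radii lie in $(\tau,R)$.*

The total number of calls enters only through $\log K$. In the construction, $\mathcal X$ contains a ball in a hidden subspace, and a call with radius in $(\tau,R)$ uncovers one more direction of that subspace. A smaller call is answered by a tiny protrusion of the set. A larger call is answered by an earlier answer or by a distant new vertex. These last two kinds of answer do not involve the hidden directions.

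### 4.2 Attainable rates

**Theorem 4.2 (Predetermined and adaptive radii).** *Consider methods and rates as in Section 2.2.*

*(a) Every method with predetermined radii satisfies*
$$\int_4^\infty\frac{r_{\mathcal S}(\kappa)}{\sqrt\kappa}\,d\kappa\le28.$$

*(b) Let $\rho\ge0$ be nonincreasing on $[1,\infty)$ with $\rho(1)+\int_1^\infty\rho(\kappa)\kappa^{-1/2}\,d\kappa\le1/18$. Then some method with predetermined radii has $r_{\mathcal Q}\ge\rho$.*

*(c) One method with adaptive radii has $r_{\mathcal Q}(\kappa)\ge1/(19\sqrt\kappa)$ for all $\kappa\ge1$.*

In particular, with predetermined radii, the best possible value of $\inf_{4\le\kappa\le\bar\kappa}\sqrt\kappa\,r(\kappa)$ is $\Theta(1/\log\bar\kappa)$ on either class. With adaptive radii it is at least $1/19$.

Unlike Example 3.2, the problems behind (a) depend on the method and on $K$, and their dimension grows with $K$. Part (a) therefore limits uniform guarantees. It does not bound the asymptotic rate on each individual problem.

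Parts (b) and (c) use the following routine.

**Algorithm 1.** $\mathrm{Stage}(x,\epsilon,n)$, for $x\in\mathcal X$, $\epsilon>0$ and an integer $n\ge1$.

1. Set $v=x$ and $t=\sqrt{n\epsilon/2}$.
2. Repeat $6n$ times:
   - Set $y=x+(v-x)/n$.
   - Call (2) with center $v$, direction $\nabla f(y)$ and radius $t$, obtaining $z$.
   - Set $x'=x+(z-x)/n$.
   - If $f(x')\le f(x)-\epsilon/(4n)$, replace $x$ by $x'$. Otherwise replace $v$ by $z$.
3. Return $x$.

**Lemma 4.3 (One stage).** *All points in Algorithm 1 are feasible, and $f(x)$ never increases. On $\mathcal Q(\kappa)$, if $n^2\ge\kappa$ and the input has error at most $\epsilon$, then the output has error at most $\epsilon/2$.*

## 5 Conclusion

Radius adaptation is not needed for linear convergence, but it is needed for the best dependence on an unknown condition number at all accuracies. For the short-step update on smooth strongly convex problems, the rule of Kolzenburg and Richtárik has the optimal leading constant. Replacing it by the best predetermined sequence costs a factor $(e+o(1))\log\bar\kappa$. For uniform guarantees, a loss of the same order applies to all deterministic methods with feasible centers and outputs.

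Two questions remain. Under quadratic growth alone, our upper and lower bounds match only up to constants. The proof of Theorem 4.1 builds the feasible set in response to the queries, and so does not cover randomized methods.

## Appendix A. Proofs for the short-step update

### A.1 Decrease in one step

**Proof of Lemma 3.7.** The feasible point $x$ lies strictly inside the ball, so the ball constraint has a Lagrange multiplier $\lambda\ge0$:
$$\langle g+\lambda d,y-z\rangle\ge0\quad(y\in\mathcal X),\qquad\lambda(t-\|d\|)=0.\tag{12}$$
Let $x_\star$ be the solution and $D=\|x-x_\star\|>0$. Taking $y=x_\star$ and using strong convexity gives
$$\lambda\langle d,x_\star-z\rangle\ge\langle g,x-x_\star\rangle-G\ge\frac{\kappa\sigma^2}2+\frac{D^2}{2\kappa}\ge\sigma D.$$
Since $\langle d,x_\star-z\rangle=\langle d,x_\star-x\rangle-\|d\|^2\le tD$, we obtain $\lambda t\ge\sigma>0$. Hence $\|d\|=t$. Taking $y=x$ in (12) gives $G\ge\lambda t^2$. Therefore $\eta\ge\min\{1,\lambda\}$ and $\ell\ge\min\{t,\sigma\}$.

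Put $w=\nabla f(x^+)-g$. By (12) and $z-x^+=(1-\eta)d$,
$$\langle g+\lambda d,x_\star-x^+\rangle\ge(1-\eta)\langle g+\lambda d,d\rangle\ge-(1-\eta)G.$$
Strong convexity at $x^+$ now gives
$$\begin{aligned}
-\Delta^+&\ge-(1-\eta)G+\langle w-\lambda d,x_\star-x^+\rangle+\frac{\|x_\star-x^+\|^2}{2\kappa}\\
&\ge-(1-\eta)G-\frac\kappa2\|w-\lambda d\|^2.
\end{aligned}$$
Convexity gives $\Delta^+\ge\Delta-\eta G$. Combining the two bounds yields $\|w-\lambda d\|\ge\sigma$.

A convex function with a globally $1$-Lipschitz gradient satisfies
$$f(x)\ge f(x^+)+\langle\nabla f(x^+),x-x^+\rangle+\tfrac12\|\nabla f(x^+)-\nabla f(x)\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Thus
$$\Delta-\Delta^+\ge\eta G-\eta\langle w,d\rangle+\tfrac12\|w\|^2.\tag{13}$$
If $\lambda\ge1$, then $\eta=1$, and the right side of (13) is at least
$$\lambda t^2-\langle w,d\rangle+\frac{\|w\|^2}{2\lambda}=\frac{\lambda t^2}2+\frac{\|w-\lambda d\|^2}{2\lambda}\ge t\sigma.$$
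If $\lambda<1$, then $\eta\ge\lambda$, so
$$\ell+\|w-\eta d\|\ge\eta t+\|w-\lambda d\|-(\eta-\lambda)t\ge2\sigma.$$
Since $\eta G\ge\ell^2$, the right side of (13) is at least $\frac12(\ell^2+\|w-\eta d\|^2)\ge\sigma^2$. ∎

**Proof of Lemma 3.8.** For (a), apply (8) with $\theta=1/(2\kappa)$. Then (7) gives $\Delta^+\le(1-\theta)\epsilon+\epsilon/(4\kappa)$, as required.

For (b), the target equals $\epsilon-t^2=(\kappa+1)t^2/2$. If $\Delta-G\le\kappa t^2/2$, the claim follows from (7). Otherwise Lemma 3.7 applies with $\sigma>t$ and gives $\Delta^+\le\Delta-t^2$. ∎

### A.2 The half-space example

**Proof of Lemma 3.9.** Let $x=(a,b,0)$ with $|a|\le b$ and $b>0$. By symmetry, assume $a\ge0$. The gradient is $x/\kappa$.

If $t\le\|x\|$, the minimizer over the ball is feasible. Hence $x^+=(1-\beta)x$ with $\beta=\min\{t/\|x\|,1/\kappa\}$, and the form of the iterate is preserved.

If $t>\|x\|$, put $s=\sqrt{t^2-b^2}>a$. Every admissible displacement $d'$ has $\|d'\|\le t$ and $d_2'\ge-b$, so
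$$\langle x,d'\rangle=\frac as\langle(s,b,0),d'\rangle+\Big(1-\frac as\Big)b\,d'_2\ge-\frac as\,t^2-\Big(1-\frac as\Big)b^2.$$
Equality holds at $d=-(s,b,0)$, and only there if $a>0$. By Cauchy–Schwarz, the step coefficient is
$$\beta=\frac{as+b^2}{\kappa t^2}\le\frac{\|x\|}{\kappa t}<\frac1\kappa.$$
Then $b^+=(1-\beta)b$ and $a^+=a-\beta s\le(1-\beta)a\le b^+$. Since $\kappa\ge2$, we also have $a^+\ge a-(a+b)/2\ge-b/2\ge-b^+$.

In both cases $b^+=(1-\beta)b$ with $0\le\beta\le\min\{1/\kappa,\ t/\|x\|,\ \|x\|/(\kappa t)\}$. As $b\le\|x\|\le\sqrt2\,b$, this gives $\beta\le\min\{1/\kappa,t/b,b/t\}$. The bound $-\log(1-\beta)\le\beta/(1-\beta)$ proves (10). ∎

Because $b_k^2/(2\kappa)\le\Delta_k\le b_k^2/\kappa$, it follows that
$$\hat r(\kappa)=2\liminf_{k\to\infty}\frac{U_k}k\le\frac2{\kappa-1}.\tag{14}$$

### A.3 The adaptive rule

**Proof of Theorem 3.1.** Inequality (14) holds for arbitrary radii and proves the last assertion. For the first assertion, we follow the plan of Kolzenburg and Richtárik: establish a radius invariant, then count contractions and halvings. We may assume that the iterates considered are not optimal.

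The invariant is
$$\Delta_k\le\tfrac12(\kappa+4)t_k^2.\tag{15}$$
It holds initially, and it is preserved when $\ell=t$. Suppose $\ell<t$. Then $\Delta-G\le\kappa\ell^2/2$: this is trivial if $G\ge\Delta$, and otherwise Lemma 3.7 gives $\ell\ge\sigma$. Using (7), $\ell\le t^+$ and $t\le2t^+$, we obtain
$$\Delta^+\le\tfrac\kappa2\ell^2+\tfrac12t^2\le\tfrac12(\kappa+4)(t^+)^2.$$

Next consider a step with $\ell>t/2$. We claim that $\Delta-\Delta^+\ge2\Delta/(\kappa+8)$. Here $\eta>1/2$, so (7) gives $G\le4(\Delta-\Delta^+)$. If the claim failed, then $G<8\Delta/(\kappa+8)$, and so $\sigma^2>2\Delta/(\kappa+8)$. By (15), also $t^2>2\Delta/(\kappa+8)$. Lemma 3.7 would then give the claimed decrease, a contradiction.

We use the elementary inequality
$$\log\frac{y+1}{y-1}\ge\frac2y\qquad(y>1).\tag{16}$$
With $y=\kappa+7$, it shows that a step with $\ell>t/2$ multiplies the error by at most $e^{-2/(\kappa+7)}$. Every other step halves the radius, and no step increases it.

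Suppose the first $k$ steps contain $k_1$ of the first kind and $k_2$ of the second. Then $\Delta_k\le Be^{-2k_1/(\kappa+7)}$, and (15) gives $\Delta_k\le B\,4^{-k_2}$. Hence
$$k=k_1+k_2\le\left(\frac{\kappa+7}2+1\right)\log\frac B{\Delta_k}.\qquad∎$$

### A.4 The budget of a predetermined sequence

**Proof of Theorem 3.3(a).** An element with $\hat r(\kappa)=0$ can form its own group at no cost, so assume $\hat r>0$ on $\mathcal K$. Let $p=|\mathcal K|$, and let $\Gamma$ be the minimum of the left side of (9) over all partitions. Fix $\delta\in(0,1)$. Implied constants may depend on $\mathcal K$, $\delta$ and the sequence.

For an integer $s\ge1$, define
$$I_s(\kappa)=\{k:s^2\le U_k(\kappa)<(s+1)^2\},\qquad T_s=\{k:s^2\le h_k<(s+1)^2\}.$$
The sets $T_s$ are disjoint and do not depend on $\kappa$. The sequence $U_k(\kappa)$ starts at zero, has increments in $[0,1]$, and tends to infinity. Thus $I_s(\kappa)$ is a nonempty finite interval of integers. By (14), for large $s$,
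$$s^2\le k\le\frac{2(1+\delta)s^2}{\hat r(\kappa)}\qquad(k\in I_s(\kappa)).\tag{17}$$

*Each crossing needs radii of the same level.* By (10), the steps with $|U_k-h_k|>2\log(k+2)$ increase $U$ by less than $2$ over the whole run. By (17), there is $\omega_s=O(\log s)$ with $2\log(k+2)\le\omega_s$ on $I_s(\kappa)$.

Consider the steps that start with $U_k\in[s^2+\omega_s,(s+1)^2-\omega_s)$. Together they increase $U$ by at least $2s-2\omega_s$. Those among them with $|U_k-h_k|\le2\log(k+2)$ belong to $T_s$, and each contributes at most $1/(\kappa-1)$. Hence, for large $s$,
$$|I_s(\kappa)\cap T_s|\ge(\kappa-1)(2s-2\omega_s-2)\ge2(1-\delta)(\kappa-1)s.\tag{18}$$

*Most crossings are brief.* Call $s$ good if $\max I_s(\kappa)\le(1+\delta)\min I_s(\kappa)$ for every $\kappa\in\mathcal K$. For fixed $\kappa$, the intervals $I_1(\kappa),\dots,I_S(\kappa)$ are disjoint and lie in $[1,CS^2]$ for a constant $C$. So only $O(\log S)$ indices $s\le S$ fail to be good. The sum of $1/s$ over the good $s\le S$ is therefore $(1-o(1))\log S$.

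*Each good level defines a partition.* Fix a large good $s$. Join two elements of $\mathcal K$ when their intervals $I_s$ meet, and take the connected components as groups. For a group $\mathcal G$, let $I_{\mathcal G}$ be the union of its intervals. These unions are disjoint, and connectedness gives $\max I_{\mathcal G}\le(1+\delta)^p\min I_{\mathcal G}$.

Apply (17) to the member of $\mathcal G$ with the largest rate, and (18) to the member with the largest $\kappa$:
$$\max I_{\mathcal G}\le\frac{2(1+\delta)^{p+1}s^2}{\max_{\mathcal G}\hat r},\qquad|I_{\mathcal G}\cap T_s|\ge2(1-\delta)(\max\mathcal G-1)s.$$
Consequently,
$$\sum_{\mathcal G}\ \sum_{k\in I_{\mathcal G}\cap T_s}\frac1k\ \ge\ \frac{1-\delta}{(1+\delta)^{p+1}}\cdot\frac\Gamma s.$$

Sum this over the large good $s\le S$. Each $k\in[1,CS^2]$ appears at most once on the left, so
$$2\log S+O(1)\ge\frac{1-\delta}{(1+\delta)^{p+1}}\,\Gamma\,(1-o(1))\log S.$$
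Letting $S\to\infty$ and then $\delta\downarrow0$ gives $\Gamma\le2$. ∎

### A.5 Interleaved schedules

Let $p_j\ge0$ with $\sum_jp_j\le1$. There is a fixed assignment of calls to labels $j$ in which each label has asymptotic frequency at least $p_j$. Indeed, increase one weight so that the weights sum to one, and draw labels independently. By the strong law of large numbers almost every outcome works, and we fix one.

**Proof of Theorem 3.3(b).** For the first claim, take $p_j=(\kappa_j+2)\rho_j/2$. Each label keeps a number $\epsilon_j$, initially $1$. At a call with label $j$, use the radius of Lemma 3.8(b) for $(\kappa_j,\epsilon_j)$, and then multiply $\epsilon_j$ by $(\kappa_j+1)/(\kappa_j+3)$. These radii are predetermined.

On $\mathcal S(\kappa_j)$, the lemma and the monotonicity in (7) keep $\Delta\le\epsilon_j$ at all times. By (16), $r_{\mathcal S}(\kappa_j)\ge2p_j/(\kappa_j+2)=\rho_j$. The second claim follows in the same way from Lemma 3.8(a), with $p_j=4\kappa_j\rho_j$. ∎

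**Proof of Proposition 3.6.** Phase $l$ has at most $2^{l+1}\pi^2/6<3.3\cdot2^l$ calls. If exactly $l$ phases are complete after $k$ calls, then $k<14\cdot2^l$.

Take $j=\lfloor\log_2(2\kappa)\rfloor$, so that $\kappa<2^j\le2\kappa$, and put $q=1-2^{-j-2}$. For large $l$, the number $n=\lfloor2^l/j^2\rfloor$ satisfies $\Delta_0\le q^{-n}$. Apply Lemma 3.8(a), with $2^j$ in place of $\kappa$ and $\epsilon=q^i$, along the block $(l,j)$. This gives $\Delta_k\le q^n$, and hence
$$\log\frac1{\Delta_k}\ge\frac1{8\kappa}\left(\frac k{14j^2}-1\right).\qquad∎$$

## Appendix B. Proofs for arbitrary methods

### B.1 Calls in an interval of radii

**Proof of Theorem 4.1.** If (11) is negative, there is nothing to prove. Otherwise let $m$ be its integer part, and set
$$\mu=\frac1\kappa,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\theta=q^m,\qquad M=\frac{2\kappa^{3/2}\sqrt K}\theta,\qquad\tau'=\frac{3M\tau}R.$$
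Convexity of $s\mapsto\log\frac{1+s}{1-s}$ on $[0,\frac12]$ gives $\log(1/q)\le2\log3/\sqrt\kappa\le7/(3\sqrt\kappa)$. By the choice of $m$, we get $\tau/R\le\theta^3/(5\kappa K)^3$, and therefore
$$\tau'\le\frac{\theta^2}{16\,\kappa^{3/2}K}.\tag{19}$$
Fix an integer $n>K$ with $q^{2n}\le\theta^2/(4\kappa)$.

*The objective.* Work in an orthogonal sum $E'\oplus E''$ of two spaces of dimension $n+2K+1$, and write $x=x'+x''$. Fix unit vectors $u_0\in E'$ and $v_0\in E''$. Define
$$f(x)=\frac\mu2\|x'\|^2+\frac12\|x''\|^2-\beta\langle u_0-v_0,x\rangle,\qquad\beta=\frac{1-\mu}4\cdot\frac{\sqrt{1-q^2}}q,$$
and take $x_0=0$. Since $q\ge1/3$, we have $\sqrt2\beta\le1$. Thus $f(0)-\inf f\le\kappa/2$, where the infimum is over the whole space.

The method is given the objective $\gamma^2f(\cdot/\gamma)$ with $\gamma=R/(3M)$, and all sets below are multiplied by $\gamma$. Since $\gamma^2\kappa/2\le1$, every closed convex set containing $0$ then gives a problem in $\mathcal S(\kappa)$. We argue in unscaled coordinates. There the interval of radii is $(\tau',3M)$ and the error threshold is $\tau'^2$.

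*The chain.* During the run we choose orthonormal vectors $u_1,\dots,u_n\in E'$ and $v_1,\dots,v_n\in E''$, orthogonal to $u_0,v_0$. Put
$$w_i=\tfrac12(u_{i-1}-v_{i-1}+u_i+v_i),$$
$$W_j=\operatorname{span}\{w_1,\dots,w_j\},\qquad W_j^+=W_j+\mathbb R(u_j-v_j).$$
The $w_i$ are orthonormal, and $u_j-v_j\perp W_j$. Expanding gives $f(\sum_i\xi_iw_i)=F(\xi)$, where
$$F(\xi)=\frac{1+\mu}4\sum_{i\ge1}\xi_i^2-\frac{1-\mu}4\sum_{i\ge1}\xi_i\xi_{i+1}-\beta\xi_1.$$

On $\ell_2$, the function $F$ is $\mu$-strongly convex and $1$-smooth. Since $q+1/q=2(1+\mu)/(1-\mu)$, its gradient vanishes at the unit vector $\xi_i^\star=\sqrt{1-q^2}\,q^{i-1}$. The tail of $\xi^\star$ beyond index $j$ has squared norm $q^{2j}$. With $F_\star=F(\xi^\star)$ and $\mathbb B=\mathbb B(0,1)$, we obtain
$$\min_{W_j}f\ge F_\star+\frac{\theta^2}{2\kappa}\quad(j\le m),\qquad\min_{W_n\cap\mathbb B}f\le F_\star+\frac{\theta^2}{8\kappa}.\tag{20}$$

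*The answers.* Call a unit vector *fresh* if it is orthogonal to all unit vectors chosen earlier and to all directions submitted so far, including the current one. The dimensions allow every fresh choice made below.

Before call $k$, let $j$ be the number of earlier radii in $(\tau',3M)$. The vectors $u_i,v_i$ have been chosen for $i\le j$. Let $Z_k=\{0,z_0,\dots,z_{k-1}\}$, and define the compact convex sets
$$C_k=\operatorname{conv}\big((W_j\cap\mathbb B)\cup Z_k\big)\ \subseteq\ C_k^+=\operatorname{conv}\big((W_j^+\cap\mathbb B)\cup Z_k\big).$$
We show below, by induction, that $c_k\in C_k$. The call is answered as follows.

- **Small call, $t_k\le\tau'$.** Return a minimizer of $\langle g_k,\cdot\rangle$ over $C_k^+\cap\mathbb B(c_k,t_k)$.
- **Middle call, $\tau'<t_k<3M$.** Choose fresh $u_{j+1}\in E'$ and $v_{j+1}\in E''$. Return a minimizer over $\operatorname{conv}((W_{j+1}\cap\mathbb B)\cup Z_k)\cap\mathbb B(c_k,t_k)$.
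- **Large call, $t_k\ge3M$.** Let $y$ minimize $\langle g_k,\cdot\rangle$ over $(W_j^+\cap\mathbb B)\cup Z_k$. If $y\in Z_k$, return $y$. Otherwise choose a fresh $a\in E''$, called a *decoy*, and return $y+Ma$.

After $K$ calls, choose the remaining $u_i,v_i$ fresh, and set
$$\mathcal X=\operatorname{conv}\big((W_n\cap\mathbb B)\cup Z_K\big).$$
Then $C_0\subseteq C_1\subseteq\dots\subseteq C_K\subseteq\mathcal X$. By induction, all these sets and all $C_k^+$ lie in $\mathbb B(0,M+1)$.

*The answers are valid.* We first check that $z_k$ minimizes $\langle g_k,\cdot\rangle$ over $C_{k+1}^+\cap\mathbb B(c_k,t_k)$.

- For a small call, $C_{k+1}^+=C_k^+$.
- For a middle call, $z_k$ is optimal over $C_{k+1}\cap\mathbb B(c_k,t_k)$. The orthogonal projection onto $(u_{j+1}-v_{j+1})^\perp$ maps $C_{k+1}^+$ into $C_{k+1}$ and fixes $g_k$ and $c_k$. It thus preserves linear values and does not increase the distance to $c_k$.
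- For a large call, $\langle g_k,z_k\rangle=\langle g_k,y\rangle$ is the minimum over all of $C_{k+1}^+$. Also $\|z_k-c_k\|\le2M+2\le t_k$.

Next we check that later choices do not spoil this. Let $P_k$ be the orthogonal projection onto the span of the unit vectors chosen before call $k$. Let $P_K$ be the corresponding projection just after the last call. With $j$ the count at that time, $P_k$ has the following properties:

- It fixes $C_k^+$.
- It sends $w_{j+1}$ to $\frac12(u_j-v_j)$.
- It annihilates all vectors chosen later, and hence $w_i$ for $i>j+1$.

Inspecting the three kinds of call gives $P_kC_{k+1}^+\subseteq C_k^+$. In the same way, $P_K\mathcal X\subseteq C_K^+$. The ranges of these projections are nested, so $P_{k+1}$ maps $\mathcal X$, and every $C_l^+$ with $l>k$, into $C_{k+1}^+$.

For $y$ in any of these sets, $y-P_{k+1}y$ is a combination of vectors chosen after call $k$, and so is orthogonal to $g_k$. Moreover, $\|P_{k+1}y-c_k\|\le\|y-c_k\|$. Hence $z_k$ is a valid answer for $\mathcal X$ and for every $C_l$ with $l>k$.

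In particular, the first $l$ calls form a valid run on the feasible set $C_l$. This conclusion uses only the construction before call $l$. The method must be feasible on that problem, so $c_l\in C_l$, which completes the induction. For the same reason, $\hat x_K\in C_K$.

*Small and large calls make little progress.* Suppose the total number $j$ of middle calls is at most $m$. Let $Y$ be the span of $W_j$ and the decoys. Let $\bar a$ be the sum of the decoys, so that $\|\bar a\|\le\sqrt K\le M$. The function
$$\psi(x)=\operatorname{dist}(x,Y)-\frac{\langle\bar a,x\rangle}M$$
is convex and $2$-Lipschitz, and it vanishes on $W_j$.

A new large answer has $\psi(y+Ma)\le\|y\|-1\le0$. A middle answer is a convex combination of earlier answers and points of $W_j$. A small answer has $\psi(z_k)\le\psi(c_k)+2\tau'$. By induction, $\psi\le2k\tau'$ on $C_k$.

Let $p$ minimize $f$ over $W_j$. For $w\in W_j$ and $a$ in the span of the decoys, $f(w+a)=f(w)+\frac12\|a\|^2$. So $p$ also minimizes $f$ over $Y$, and $\nabla f(p)\perp Y$. Smoothness and $f(p)\le f(0)$ give $\|\nabla f(p)\|^2\le2(f(p)-\inf f)\le\kappa$.

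Write $s=\|\hat x_K-p\|$. Since $\bar a\perp p$, the bound on $\psi$ gives $\operatorname{dist}(\hat x_K,Y)\le2K\tau'+\sqrt K\,s/M$. By strong convexity, (19) and the definition of $M$,
$$\begin{aligned}
f(\hat x_K)&\ge f(p)-\sqrt\kappa\left(2K\tau'+\frac{\sqrt K\,s}M\right)+\frac{s^2}{2\kappa}\\
&\ge f(p)-2K\sqrt\kappa\,\tau'-\frac{\kappa^2K}{2M^2}\ \ge\ f(p)-\frac{\theta^2}{4\kappa}.
\end{aligned}$$
Combining this with (20) and $W_n\cap\mathbb B\subseteq\mathcal X$ yields
$$\Delta(\hat x_K)\ge\frac{\theta^2}{8\kappa}>\tau'>\tau'^2.$$
So either the error exceeds the threshold, or at least $m+1$ radii lie in the interval. ∎

### B.2 One accelerated stage

**Proof of Lemma 4.3.** Feasibility and monotonicity follow from the definition. Let $x_\star$ be a solution nearest to the input, so that initially $\|v-x_\star\|^2\le2\kappa\epsilon$. Suppose the output has error above $\epsilon/2$. Then $\Delta(x)>\epsilon/2$ throughout, and $x$ is replaced fewer than $2n$ times.

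Consider one iteration, with $g=\nabla f(y)$. We have $\|x'-y\|\le t/n$. If $\langle g,z\rangle\le\langle g,x_\star\rangle$, then (3) and convexity give
$$\begin{aligned}
f(x')&\le\Big(1-\frac1n\Big)\big(f(y)+\langle g,x-y\rangle\big)+\frac1n\big(f(y)+\langle g,x_\star-y\rangle\big)+\frac{t^2}{2n^2}\\
&\le f(x)-\frac{\Delta(x)}n+\frac\epsilon{4n}<f(x)-\frac\epsilon{4n},
\end{aligned}$$
and $x$ is replaced.

Thus $\langle g,z\rangle>\langle g,x_\star\rangle$ whenever $v$ is replaced. In that case, the feasible points $z+s(x_\star-z)$ with $0<s\le1$ have a smaller linear value than $z$, so they lie outside $\mathbb B(v,t)$. Letting $s\downarrow0$ gives $\|z-v\|=t$ and $\langle z-v,x_\star-z\rangle\ge0$. Therefore
$$\|z-x_\star\|^2\le\|v-x_\star\|^2-t^2.$$
It follows that $v$ is replaced at most $2\kappa\epsilon/t^2=4\kappa/n\le4n$ times. The two counts sum to less than $6n$, a contradiction. ∎

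### B.3 Attainable rates

**Proof of Theorem 4.2(a).** Take $4\le\kappa_1<\dots<\kappa_p$ and $\rho_1>\dots>\rho_p>\rho_{p+1}=0$ with $\rho_i<r_{\mathcal S}(\kappa_i)$ for $i\le p$. For large $K$, we have $E_K^{\mathcal S}(\kappa_i)\le e^{-\rho_iK}$ for all $i\le p$.

Apply Theorem 4.1 to $\kappa_i$, with $\tau=e^{-\rho_iK/2}$ and $R=e^{-\rho_{i+1}K/2}$. Its first alternative is excluded. The $p$ intervals are disjoint, and the radii are the same in all $p$ runs. Hence
$$K\ge\sum_{i=1}^p\frac{\sqrt{\kappa_i}}7\left(\frac{(\rho_i-\rho_{i+1})K}2-3\log(5\kappa_iK)\right).$$
Divide by $K$, let $K\to\infty$, and sum by parts with $\kappa_0=0$:
$$\sum_{i=1}^p\rho_i\big(\sqrt{\kappa_i}-\sqrt{\kappa_{i-1}}\big)\le14.$$
Let each $\rho_i$ increase to $r_{\mathcal S}(\kappa_i)$. Points with zero rate contribute nothing, so all lower Riemann sums of the nonincreasing function $s\mapsto r_{\mathcal S}(s^2)$ on $[2,\infty)$ are at most $14$. The substitution $\kappa=s^2$ proves the claim. ∎

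**Proof of Theorem 4.2(b).** For $j\ge1$, put $p_j=9\cdot2^j\rho(4^{j-1})$. For $j\ge2$, monotonicity gives
$$2^{j-1}\rho(4^{j-1})\le\int_{4^{j-2}}^{4^{j-1}}\frac{\rho(\kappa)}{\sqrt\kappa}\,d\kappa.$$
Hence $\sum_jp_j\le18\rho(1)+18\int_1^\infty\rho(\kappa)\kappa^{-1/2}\,d\kappa\le1$.

Assign the calls to labels as in Appendix A.5. Label $j$ runs its own sequence of stages from $x_0$, with $n=2^j$ and $\epsilon=1,\frac12,\frac14,\dots$. The method reports the best current point among the labels that have started. All radii are predetermined.

If $4^{j-1}\le\kappa\le4^j$, Lemma 4.3 shows that label $j$ halves its error bound once per $6\cdot2^j$ of its calls. Therefore
$$r_{\mathcal Q}(\kappa)\ge\frac{p_j\log2}{6\cdot2^j}\ge\rho(4^{j-1})\ge\rho(\kappa).\qquad∎$$

**Proof of Theorem 4.2(c).** Start with $(x,\epsilon,n)=(x_0,1,1)$, always report the current $x$, and repeat the following round.

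1. Replace $x$ by $\mathrm{Stage}(x,\epsilon,n)$.
2. Call the oracle at $x$ with direction $\nabla f(x)$ and radius $\sqrt\epsilon$, and compute $G$.
3. If $G\le\epsilon$, halve $\epsilon$. Otherwise double $n$ and then multiply $\epsilon$ by $4n^2$.

The test has two properties. If $\Delta(x)\le\epsilon/2$, it succeeds, because (7) gives $G\le\Delta(x)+\epsilon/2$. If $\Delta(x)>2\kappa\epsilon$, it fails, because (8) with $\theta=\sqrt{\epsilon/(2\kappa\Delta(x))}$ gives $G>\epsilon$.

The second property and monotonicity show that $\Delta(x)\le4\kappa\epsilon$ at the start of every round. Suppose $n$ reaches a value with $n^2\ge\kappa$. The first round with this value starts with $\Delta(x)\le\epsilon$, either by initialization or because $\epsilon$ has just been multiplied by $4n^2$. By Lemma 4.3 and the first property, no test fails from then on.

Thus $n\le2\sqrt\kappa$ throughout. There are at most $\log_2(2\sqrt\kappa)$ failures, and each multiplies $\epsilon$ by at most $16\kappa$. Every other round halves $\epsilon$, and every round uses at most $13\sqrt\kappa$ calls. So
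$$E_K^{\mathcal Q}(\kappa)\le C(\kappa)\,2^{-K/(13\sqrt\kappa)}$$
for a constant $C(\kappa)$ depending only on $\kappa$. Since $13/\log2<19$, the claim follows. ∎

## Appendix C. Frequently used notation

| Symbol | Meaning | Reference |
|---|---|---|
| $\mathcal Q(\kappa)$, $\mathcal S(\kappa)$ | Normalized classes with quadratic growth and with strong convexity | Section 2.1 |
| $E_K^{\mathcal C}$, $r_{\mathcal C}$ | Worst-case error after $K$ calls, and its rate | (4) |
| $G$, $\eta$, $\ell$ | Local gap, step coefficient and step length | (5) |
| $r_{\rm ad}$ | Rate of the adaptive rule on $\mathcal S(\kappa)$ | Section 3 |
| $\hat r$ | Rate of a sequence on the half-space problem | Example 3.2 |
| $U_k$, $h_k$ | Logarithmic levels of the iterate and the radius | Lemma 3.9 |
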